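# One Number Determines What Excitatory Spiking Neural Networks Can Compute

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which spike-time maps can be approximated by purely excitatory single-spike networks, and how the answer depends on the neuron model. If the neurons are monotone and can approximate the minimum, then the approximable maps form a member of a single chain of classes $\mathcal C_\lambda$, $\lambda\in[-\infty,\infty]$. Any two such models are therefore comparable, and at bounded fan-in a model of larger index $\lambda$ emulates one of smaller index with polynomial overhead. For non-leaky spike-response neurons, the index is the fastest relative decay rate of the synaptic current. For these neurons we also prove a dichotomy: either two layers approximate everything that deep networks do, or every additional layer yields new maps, even at unbounded width. Finally, we show that an arbitrarily small leak removes all of these restrictions. Positive weights then suffice for every continuous map that commutes with time shifts.

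## 1 Introduction

A spiking neural network (SNN) with single-spike coding computes with the times at which its neurons fire. Many neuron models are in use. They differ in the shape of the synaptic current, in the presence of a leak, and in the way inputs are combined. Their expressivity is usually studied one model at a time, starting from an explicit formula for the spike time.

Neuman, Dold and Petersen [15] singled out networks with positive weights and a linearly rising response. Such networks are stable, and one neuron approximates the minimum of its inputs. They are also monotone: delaying an input cannot advance the output. To overcome this restriction, [15] adds an affine encoder and decoder and proves universality of the combined system. This leaves undetermined what the spiking part contributes. We ask:

*Is monotonicity the only restriction on an excitatory network? If not, how many different kinds of excitatory neuron are there, when neurons are judged by what their networks can approximate?*

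Neuron models have infinitely many degrees of freedom, so one might expect many incomparable answers. We find the following.

1. **There is one parameter.** Every monotone model $\mathcal G$ has an index $\lambda(\mathcal G)\in[-\infty,\infty]$, and its networks approximate exactly an explicit class $\mathcal C_{\lambda(\mathcal G)}$ (Theorem 3.2). These classes form a strictly increasing chain. At bounded fan-in, emulating a model of smaller index has polynomial cost (Theorem 3.4).
2. **The index is a decay rate.** For a non-leaky neuron with synaptic current $k$, it equals $\sup(-k'/k)$ (Theorem 4.2). The model of [15] has index $0$.
3. **A leak can replace inhibition.** Leaky neurons with positive weights approximate every continuous map that commutes with time shifts (Theorem 4.4).
4. **Depth two suffices, or no depth does.** For non-leaky neurons, a second explicit index decides which case occurs (Theorem 5.2). A current with one exponential component is in the first case. A current with a fast and a slow component is in the second.
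5. **The index remains visible through an encoder and a decoder.** With a fixed certified Lipschitz constant and an encoding window of length $A$, the worst-case error on Lipschitz functions is of order $1/(1+A\max\{\lambda,0\})$ (Theorem 6.1).

### 1.1 Related work

**Spiking neural networks.** Universality and emulation results with weights of both signs include [4, 12, 17]. Maass [12] used the rising and falling segments of a response for arithmetic, an idea that we reuse in Theorem 4.4. Maass and Ruf [13] showed that the shape of the response affects computational power.

For positive weights, [15] proves universality with an encoder and a decoder. Singh, Montúfar and Kutyniok [18] show that the neuron of [15] is concave, which is the inclusion in $\mathcal C_0$ for that model, and they count causal regions. Mostafa [14] found that exponential currents give piecewise linear maps in exponential coordinates. Dold, Elbrächter and Petersen [5] use such coordinates to bound the number of causal pieces for several models. We know of no earlier description of the approximable maps for general responses, or of a classification across models.

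**Monotone maps that commute with shifts.** These maps are called topical, and their representation by minima and maxima is classical; see [6]. Exponential means are known to be singled out by shift equivariance together with consistency axioms [10].

The closest precedent for our main lemma is Chatterjee's theorem [3] that smooth, symmetric, topical growth rules converge to the deterministic KPZ equation, whose solutions are exponential means. We borrow the idea of iterating a rule on a fine grid, and we use a comparison argument in the manner of Barles and Souganidis [1]. Our rules need be neither smooth nor symmetric, and we prove a one-sided bound that requires no scaling limit. The form of the classification is inspired by Post's lattice [16] and by the theorem on non-polynomial activations [11].

## 2 Notions of excitatory spiking neural networks

For $x\in\mathbb R^n$ and $c\in\mathbb R$, the sum $x+c$ and the minimum $x\wedge c$ are taken coordinatewise. Scalar functions also act coordinatewise. We write $\|\cdot\|$ for the $\ell^\infty$ norm, $\Delta_n$ for the set of probability vectors, and $t_+=\max\{t,0\}$.

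### 2.1 Network model

**Definition 2.1.** A map $f\colon\mathbb R^n\to\mathbb R$ is *equivariant* if $f(x+c)=f(x)+c$ for all $x$ and $c$. It is *topical* if, in addition, $x\le y$ implies $f(x)\le f(y)$.

Since $x\le y+\|x-y\|$, topical maps are $1$-Lipschitz. For these maps, pointwise and locally uniform convergence therefore agree, and we simply speak of limits.

**Definition 2.2.** A *monotone model* is a set $\mathcal G$ of topical maps, called *neurons*, such that for every $\varepsilon>0$ some two-input neuron is uniformly within $\varepsilon$ of $\min\{x_1,x_2\}$.

A *$\mathcal G$-network* $\Phi$ is a finite directed acyclic graph with $n$ input nodes and one designated output node. Parallel edges and unused inputs are allowed. A non-input node $v$ with incoming edges from $u_1,\dots,u_q$ fires at time
$$t_v=g_v(t_{u_1}+d_1,\dots,t_{u_q}+d_q),$$
where $g_v\in\mathcal G$ and the $d_i\ge0$ are the delays of the edges. The *realization* $\mathsf R(\Phi)$ maps the input times to the output time. The *size* is the number of edges, and the *depth* is the length of a longest path.

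We say that $\Phi$ *computes* each of the maps $\mathsf R(\Phi)-c$, $c\in\mathbb R$. The set of limits of computed maps, with any number of inputs, is denoted by $[\mathcal G]$. With depth at most $L$, it is denoted by $[\mathcal G]_L$.

### 2.2 Model discussion

Definition 2.2 retains only the monotonicity and the approximation of the minimum from [15, Section 2.3 and Lemma 5.1]. Any neuron that fires when a nondecreasing function of the elapsed times $t-x_i$ reaches a threshold is topical, provided that its firing time is finite. Thus nonlinear interactions between synapses are allowed, as are mixtures of neuron types.

The constant $c$ is an input-independent latency, which the bias of a decoder removes. It also makes negative delays free. Indeed, let $\ell(v)$ be the length of a longest path ending in $v$. Adding $K(\ell(v)-\ell(u))$ to the delay of each edge $(u,v)$ shifts $t_v$ by $K\ell(v)$, and makes all delays nonnegative if $K$ is large. We use arbitrary real delays from now on.

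**Definition 2.3.** A *closed class* is a set of topical maps that contains the coordinate projections and $\min\{x_1,x_2\}$, and is closed under adding constants, composition and limits.

By the preceding remarks, $[\mathcal G]$ is the smallest closed class containing $\mathcal G$.

### 2.3 Exponential means

For $\lambda\in\mathbb R$, let $\phi_\lambda(t)=(e^{\lambda t}-1)/\lambda$, with $\phi_0(t)=t$. This is an increasing bijection from $\mathbb R$ onto $I_\lambda=\{z:1+\lambda z>0\}$, and
$$\phi_\lambda(c+t)=\phi_\lambda(c)+(1+\lambda\phi_\lambda(c))\,\phi_\lambda(t).\tag{2.1}$$
For $p\in\Delta_n$, define
$$E_{\lambda,p}(x)=\phi_\lambda^{-1}\Big(\sum_ip_i\phi_\lambda(x_i)\Big),\qquad E_{-\infty,p}(x)=\min_{p_i>0}x_i,\qquad E_{\infty,p}(x)=\max_{p_i>0}x_i.$$
Thus $E_{\lambda,p}(x)=\lambda^{-1}\log\sum_ip_ie^{\lambda x_i}$ for real $\lambda\ne0$. These means are topical, and they are continuous and nondecreasing in $\lambda\in[-\infty,\infty]$. We write $\bar E_\lambda$ when $p$ is uniform. For nonconstant $x$, the value $\bar E_\lambda(x)$ increases strictly with $\lambda$.

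**Definition 2.4.** For $\lambda\in[-\infty,\infty]$, the class $\mathcal C_\lambda$ consists of the topical maps $f\colon\mathbb R^n\to\mathbb R$, $n\in\mathbb N$, such that for every $a\in\mathbb R^n$ there is $p\in\Delta_n$ with
$$f(x)\le f(a)+E_{\lambda,p}(x-a)\qquad\text{for all }x\in\mathbb R^n.\tag{2.2}$$

The following elementary facts are proved in Appendix A.1.

**Lemma 2.5.**

(i) For real $\lambda$, a topical map $f$ lies in $\mathcal C_\lambda$ if and only if $\phi_\lambda\circ f\circ\phi_\lambda^{-1}$ is concave on $I_\lambda^n$. The class $\mathcal C_\infty$ consists of all topical maps, and $\mathcal C_{-\infty}$ consists of the maps $\min_{i\in S}(x_i+c_i)$. In particular, $E_{\lambda,p}\in\mathcal C_\lambda$.

(ii) If $\lambda$ is real and $f\in\mathcal C_\lambda$, then every $x$ has a cyclic shift $x'$ with $f(x')\le f(0)+\bar E_\lambda(x)$.

(iii) The $\mathcal C_\lambda$ are closed classes and increase strictly with $\lambda$. For $\lambda<\infty$, we have $\mathcal C_\lambda=\bigcap_{\mu>\lambda}\mathcal C_\mu$.

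(iv) Suppose that for every $p$ we are given a topical map $g_p\ge E_{\lambda,p}$ with $g_p(0)=0$. Then every $f\in\mathcal C_\lambda$ is a limit of finite minima of maps of the form $g_p(\cdot-a)+c$.

## 3 Classification of monotone models

**Definition 3.1.** The *index* of a monotone model is $\lambda(\mathcal G)=\min\{\lambda\in[-\infty,\infty]:\mathcal G\subset\mathcal C_\lambda\}$.

The minimum exists by Lemma 2.5(iii). The index is defined through single neurons, yet it determines what networks can do.

**Theorem 3.2.** For every monotone model $\mathcal G$,
$$[\mathcal G]=\mathcal C_{\lambda(\mathcal G)}.$$
In particular, the classes $\mathcal C_\lambda$, $\lambda\in[-\infty,\infty]$, are the only closed classes.

It follows that a network mixing two monotone models approximates nothing beyond what the better of the two approximates alone. The proof, in Appendix A.3, rests on the next lemma. It turns one violation of concavity, however small and wherever located, into a bound on an arbitrarily large box.

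**Lemma 3.3.** Let $\mu\in\mathbb R$ and $R>0$, and let $g\notin\mathcal C_\mu$ be topical. There is $C>0$ with the following property. For all $\theta\in[0,1]$ and $\varepsilon\in(0,1/2]$, a network of size at most $\varepsilon^{-C}$, all of whose neurons equal $g$, computes a map $M$ with
$$M(0,0)=0,\qquad M\ge E_{\mu,(1-\theta,\theta)}-\varepsilon\quad\text{on }[-R,R]^2.$$

The lemma is proved in Appendix A.2. Its size bound makes the ordering of models quantitative, as we show in Appendix A.4.

**Theorem 3.4.** Let $\mathcal G,\mathcal G'$ be monotone models with $\lambda(\mathcal G')<\lambda(\mathcal G)$, and let $q\in\mathbb N$ and $R>0$. There is $C>0$ with the following property. Let $\Phi'$ be a $\mathcal G'$-network of size $S\ge1$, with any number $n$ of inputs and at most $q$ incoming edges per neuron. Then for every $\varepsilon\in(0,1/2]$, a $\mathcal G$-network of size at most $(S/\varepsilon)^C$ computes $\mathsf R(\Phi')$ to within $\varepsilon$ on $[-R,R]^n$.

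## 4 Expressivity of spike-response models

**Definition 4.1.** A *response* is a continuous function $\sigma\colon\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$. Given weights $w_i>0$, the associated neuron fires at
$$T_w(x)=\min\Big\{t:\sum_iw_i\sigma(t-x_i)=1\Big\},$$
provided that this set is nonempty. The sum is the *potential* of the neuron.

The response is *non-leaky* if it is nondecreasing and positive on $(0,\infty)$. It is *leaky* if it has a continuous positive derivative on some interval $(0,\delta)$ and a continuous negative derivative on some other open interval.

In both cases, for small $\varepsilon$ and any number of inputs, the weights $w_i=2/\sigma(\varepsilon)$ give
$$\min_ix_i<T_w(x)\le\min_ix_i+\varepsilon.\tag{4.1}$$
As in [15, Lemma 5.1], this holds because the potential vanishes up to time $\min_i x_i$ and exceeds $1$ at time $\min_i x_i+\varepsilon$.

### 4.1 Non-leaky responses

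For non-leaky $\sigma$, let $\mathcal G_\sigma$ be the set of all $T_w$ with $(\sum_iw_i)\sup\sigma>1$. These neurons always fire and are topical. By (4.1), they form a monotone model, whose index we denote by $\lambda(\sigma)$.

**Theorem 4.2.** Let $\sigma$ be non-leaky and $\lambda\in\mathbb R$. Then $\lambda(\sigma)\le\lambda$ if and only if $\sigma(t)=\int_0^tk(s)\,ds$ for $t>0$, where $e^{\lambda s}k(s)$ is nondecreasing on $(0,\infty)$. In particular, if the current $k=\sigma'$ is positive and continuously differentiable on $(0,\infty)$, then
$$\lambda(\sigma)=\sup_{s>0}\Big(-\frac{k'(s)}{k(s)}\Big).$$

The proof is in Appendix A.5. Table 1 lists examples; its last two columns are explained in Section 5.

| Current $k(s)$, $s>0$ | $\lambda(\sigma)$ | $\lambda_*(\sigma)$ | Sufficient depth |
|---|---|---|---|
| $1$, as in [15] | $0$ | $0$ | $2$ |
| $e^{-s/\tau}$, as in [14] | $1/\tau$ | $1/\tau$ | $2$ |
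| $se^{-s/\tau}$ | $1/\tau$ | $1/\tau$ | $2$ |
| $ae^{-s/\tau_1}+(1-a)e^{-s/\tau_2}$ | $a/\tau_1+(1-a)/\tau_2$ | $1/\tau_2$ | none |
| $(1+s)^{-r}$ | $r$ | $0$ | none |
| bounded support | $\infty$ | $\infty$ | $2$ |

**Table 1.** Indices of some currents. Here $\tau,r>0$, $0<a<1$ and $0<\tau_1<\tau_2$.

For a current that switches off after a finite time, monotonicity and equivariance are thus the only restrictions. Every other row has a further restriction, which no size or depth can remove.

### 4.2 Exact timing for the ReLU response

For the model of [15], we can also dispense with the free latency. Call a topical map $f$ *causal* if $f(x\wedge t)\ge f(x)\wedge t$ for all $x$ and $t$. This says that the behaviour of the output before time $t$ depends only on the behaviour of the inputs before time $t$.

**Proposition 4.3.** For $\sigma(t)=t_+$, the limits of realizations $\mathsf R(\Phi)$, with nonnegative delays and no constant subtracted, are exactly the concave causal topical maps. Depth two and zero delays suffice.

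See Appendix A.6 for the proof.

### 4.3 Leaky responses

The current-based leaky integrate-and-fire neuron has the response $e^{-t/\tau_m}-e^{-t/\tau_s}$ for $t>0$, where $\tau_m>\tau_s$. This response is leaky, as are the alpha and triangular responses.

**Theorem 4.4.** Let $\sigma$ be leaky, let $f\colon\mathbb R^n\to\mathbb R$ be continuous and equivariant, and let $R,\varepsilon>0$. Then a network with response $\sigma$ and positive weights computes $f$ to within $\varepsilon$ on $[-R,R]^n$. All of its neurons fire for every input in this box.

The proof is in Appendix A.7. Every realization is equivariant, so no other continuous map can be approximated on all boxes.

The theorem covers $x_1+K(x_1-x_2)$ for every $K$. Hence the input stability in [15] depends on the absence of a leak as well as on the sign of the weights. No Lipschitz bound that is uniform over networks survives a leak, however small.

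## 5 The role of depth

The networks of Lemma 3.3 become deeper as the accuracy increases. We now determine when bounded depth would have been enough.

**Definition 5.1.** For non-leaky $\sigma$ and $\mu\in\mathbb R$, let
$$N_\mu(s)=\int_{-\infty}^se^{\mu r}\,d\sigma(r).$$
We call $\mu$ *doubling* if there is $\omega>0$ such that $N_\mu(s+\omega)\ge2N_\mu(s)$ for all $s$. The *coarse index* $\lambda_*(\sigma)$ is the supremum of the non-doubling $\mu$, with $\sup\emptyset=-\infty$.

**Theorem 5.2.** Let $\sigma$ be non-leaky.

(a) We have $\mathcal C_{\lambda_*(\sigma)}\subset[\mathcal G_\sigma]_2$. In particular, $\lambda_*(\sigma)\le\lambda(\sigma)$.

(b) For every $\nu\in(\lambda_*(\sigma),\infty]$, there are $c,C>0$ such that, for all $n$, every $\mathcal G_\sigma$-network that computes $\bar E_\nu$ to within $1$ on $[-C\log n,C\log n]^n$ has depth at least $c\log n-C$.

(c) If $\lambda_*(\sigma)=\lambda(\sigma)$, then $[\mathcal G_\sigma]_2=[\mathcal G_\sigma]$. Otherwise $[\mathcal G_\sigma]_L\subsetneq[\mathcal G_\sigma]_{L+1}$ for every $L\ge1$.

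The proof is in Appendix A.8. Parts (b) and (c) place no bound on width, weights or delays. In part (a), parallel synapses are needed only at the inputs, so an encoder can supply them as copies.

**Remark 5.3.** Suppose that $-k'(s)/k(s)\to\lambda_0\in\mathbb R$ as $s\to\infty$. Then $\lambda_*(\sigma)=\lambda_0$.

Indeed, for $\mu<\lambda_0$ the function $N_\mu$ is bounded, so $\mu$ is not doubling. For $\mu>\lambda_0$, the logarithmic derivative of $e^{\mu r}k(r)$ is at least some $c>0$ beyond some $r_0$. Any $\omega$ with $e^{c\omega}\ge2$ and $N_\mu(\omega)\ge2N_\mu(r_0)$ then shows that $\mu$ is doubling.

For such currents, bounded depth suffices exactly when the decay rate never exceeds its limiting value.

## 6 Affine encoders and decoders

We return to the architecture of [15], now with an arbitrary monotone model of index $\lambda$. For $A>0$ and $\gamma\ge1$, let $\mathcal H(A,\gamma)$ be the set of functions
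$$h(x)=b+\sum_jc_j\,\mathsf R(\Phi_j)(Wx+b'),\qquad x\in[0,1]^d,$$
where every row of $W$ has $\ell^1$ norm at most $A$, and $A\sum_j|c_j|\le\gamma$. Size and depth are unrestricted. Each input spike moves in a window of length at most $A$, and the encoder and decoder norms certify that $h$ is $\gamma$-Lipschitz.

**Theorem 6.1.** Let $\Gamma=\gamma(1+\lambda_+A)$. With the supremum taken over all $1$-Lipschitz functions $f$ on $[0,1]^d$,
$$\frac1{32\,\Gamma}\le\sup_f\ \inf_{h\in\mathcal H(A,\gamma)}\|f-h\|_{L^\infty}\le\min\Big\{1,\frac{\log(2d)}{\lambda_+A}\Big\}.$$
Here $1/0=\infty$ and $1/\infty=0$. The upper bound needs only one output neuron and $\gamma=1$.

The proof is in Appendix A.9. For the model of [15], accuracy $\varepsilon$ thus forces a certified Lipschitz constant of at least $1/(32\varepsilon)$ in the worst case. With a positive index, a longer encoding window can be used instead. With index $\infty$, neither is needed.

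**Remark 6.2.** The index also controls capacity. For $\lambda<\infty$, the proof writes each $h$ as a difference of two concave $d\Gamma$-Lipschitz functions. By [2], the concave functions on $[0,1]^d$ that are $B$-Lipschitz and bounded by $B$ have log-covering numbers $O_d((B/\varepsilon)^{d/2})$ in the uniform norm. The class $\{h\in\mathcal H(A,\gamma):h(0)=0\}$ therefore has log-covering numbers $O_d((\Gamma/\varepsilon)^{d/2})$.

For $\lambda=\infty$, this class is dense in the $\gamma$-Lipschitz functions vanishing at $0$. Its log-covering numbers are then of order $(\gamma/\varepsilon)^d$ [9].

## 7 Discussion

The monotonicity observed in [15] leaves a one-parameter family of possibilities. For non-leaky spike-response neurons, the fastest decay of the current decides which maps are approximable. Its decay over long intervals decides whether depth is needed to reach them. Leaky neurons lie outside the chain: they approximate more, and they lose the uniform Lipschitz bound.

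Several quantitative questions remain.

1. Apart from Proposition 4.3, we do not bound the latency, and a classification at bounded latency may be finer.
2. Theorem 3.4 assumes bounded fan-in, and its exponent is not optimized.
3. Theorem 4.4 comes with no size bound.
4. The maps that separate depths in Theorem 5.2 have a number of inputs that is allowed to grow with the depth.

## Appendix A: Proofs

To *recentre* a topical map $f$ at $a$ is to replace it by $f(a+\cdot)-f(a)$. In a network, this changes only delays and the latency. By (2.1), it changes $\phi_\lambda\circ f\circ\phi_\lambda^{-1}$ by increasing affine substitutions in each argument and in the value.

### A.1 Proof of Lemma 2.5

(i) Let $\lambda$ be real and $F=\phi_\lambda\circ f\circ\phi_\lambda^{-1}$. After recentring at $a$, we have $F(0)=0$, and (2.2) reads $F(z)\le\langle p,z\rangle$. If (2.2) holds for all $a$, then $F$ is touched from above by an affine function at every point, so it is concave.

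Conversely, a concave $F$ has a supergradient $p$ at $0$. Monotonicity gives $p\ge0$, and $F(s,\dots,s)=s$ gives $\sum_ip_i=1$.

Every topical map satisfies $f(x)\le f(a)+\max_i(x_i-a_i)$, which settles $\lambda=\infty$. For $\lambda=-\infty$, put $c_i=\sup_x(f(x)-x_i)\in(-\infty,\infty]$. Condition (2.2) says that for each $a$ some $i$ satisfies $f(a)=a_i+c_i$. This means $f(x)=\min_i(x_i+c_i)$.

(ii) Take $p$ from (2.2) at $a=0$. The average of $\sum_ip_i\phi_\lambda(x_i')$ over the cyclic shifts $x'$ is $\frac1n\sum_i\phi_\lambda(x_i)$. Hence some shift satisfies $E_{\lambda,p}(x')\le\bar E_\lambda(x)$.

(iii) The classes increase because the means do. By (ii), $\bar E_\nu\notin\mathcal C_\mu$ for real $\mu<\nu$ and $n\ge2$, which gives strictness.

Let $f\in\mathcal C_\mu$ for all $\mu>\lambda$. Fix $a$, and let $p^\mu$ be the corresponding vectors in (2.2). If $\lambda$ is real, a limit point of $p^\mu$ as $\mu\downarrow\lambda$ satisfies (2.2) for $\lambda$. If $\lambda=-\infty$, some fixed $i$ has $p_i^\mu\ge1/n$ along a sequence $\mu\to-\infty$. Then $E_{\mu,p^\mu}(y)\le y_i+|\mu|^{-1}\log n$, so (2.2) holds with the $i$-th unit vector.

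For real $\lambda$, the class $\mathcal C_\lambda$ is closed by (i), since nondecreasing concave functions are preserved by composition and limits. The case $\lambda=-\infty$ follows by intersection, and the case $\lambda=\infty$ is immediate.

(iv) With $p(a)$ from (2.2), the map $f(a)+g_{p(a)}(\cdot-a)$ dominates $f$ and equals it at $a$. Take the minimum over the first $m$ points of a dense sequence of points $a$. These minima are $1$-Lipschitz and converge to $f$ on a dense set, hence everywhere. ∎

### A.2 Proof of Lemma 3.3

Let $g$ have $q$ arguments. Write $\phi=\phi_\mu$ and $F=\phi\circ g\circ\phi^{-1}$. All constants below depend only on $g$, $\mu$ and $R$.

*Step 1: a direction of strict convexity.* By Lemma 2.5(i), the continuous function $F$ is not midpoint concave. So there is a segment on which $\psi(s)=F(z+sv)$, $|s|\le1$, satisfies
$$\psi(1)+\psi(-1)-2\psi(0)=4\alpha>0.$$
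The function $\psi(s)-\frac12(\psi(1)-\psi(-1))s-\alpha s^2$ equals $\psi(0)+\alpha$ at $s=\pm1$ and $\psi(0)$ at $s=0$. It therefore has an interior minimizer $s_*$. For some $\beta\in\mathbb R$ and all small $|s|$, this gives
$$\psi(s_*+s)\ge\psi(s_*)+\beta s+\alpha s^2.$$
Recentre $g$ at $\phi^{-1}(z+s_*v)$. With new $v$, $\beta$ and $\alpha>0$, we then have $g(0)=0$ and $F(sv)\ge\beta s+\alpha s^2$ for small $|s|$.

By (2.1), equivariance of $g$ reads
$$F(c+(1+\mu c)y)=c+(1+\mu c)F(y),\qquad c\in I_\mu,\ y\in I_\mu^q.$$
Take $y=sv$ and $c=-\beta s/(1+\mu\beta s)$. With $u=v-\beta$ and $r=s/(1+\mu\beta s)$, we obtain
$$F(ru)\ge\frac{\alpha s^2}{1+\mu\beta s}\ge\frac\alpha2r^2$$
for all small $|r|$. In particular $u\ne0$. Rescaling $u$ and changing $\alpha$, we assume $\|u\|=1$.

Let $J=\phi([-R-1,R+1])$. For $c\in J$, the number $1+\mu c$ stays in a compact subset of $(0,\infty)$. Using equivariance again, we find $\kappa,r_0>0$ such that
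$$g\big(\phi^{-1}(c+ru)\big)=\phi^{-1}(c)+\phi^{-1}\Big(F\Big(\frac{ru}{1+\mu c}\Big)\Big)\ge\phi^{-1}(c)+\kappa r^2\tag{A.1}$$
for all $c\in J$ and $|r|\le r_0$.

*Step 2: the network.* Let $h>0$. For $s\in[-h,1+h]$ and $m\ge0$, we define maps $M_m(s)$ of the input $x=(x_1,x_2)$. Put $M_m(s)=x_1$ for $s\le0$ and $M_m(s)=x_2$ for $s\ge1$. For $s\in(0,1)$, put
$$M_0(s)=x_1,\qquad M_{m+1}(s)=g\big(M_m(s+hu_1),\dots,M_m(s+hu_q)\big).$$
Each $M_m(s)$ is topical and vanishes at $x=0$, so its value lies between $x_1$ and $x_2$.

The recursion for $M_m(\theta)$ involves only the maps $M_j(\theta+h\sum_il_iu_i)$ with integers $0\le j,l_i\le m$. Hence $M_m(\theta)$ is computed with size at most $q(m+1)^{q+1}$.

*Step 3: comparison.* Fix $x\in[-R,R]^2$. If $|x_1-x_2|\le\varepsilon$, the required inequality holds because both $M_m(\theta)$ and the mean lie between $x_1$ and $x_2$. Otherwise $D=\phi(x_2)-\phi(x_1)$ satisfies $c_1\varepsilon\le|D|\le C_1$. Define
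$$\ell(s)=\phi(x_1)+sD-h|D|.$$
If $h$ is at most a suitable constant $h_0$, then $\ell$ maps $[-h,1+h]$ into $J$, and $h|D|\le r_0$.

Let $w=\phi^{-1}\circ\ell$. Then $w\le x_1$ on $[-h,0]$, $w\le x_2$ on $[1,1+h]$, and $w\le R$ throughout. For $s\in(0,1)$, inequality (A.1) with $c=\ell(s)$ and $r=hD$ gives
$$g\big(w(s+hu_1),\dots,w(s+hu_q)\big)\ge w(s)+\delta,\qquad\delta=\kappa h^2c_1^2\varepsilon^2.$$

We claim that
$$M_m(s)\ge w(s)-(2R-m\delta)_+\qquad\text{for all }s\in[-h,1+h].$$
This is clear for $m=0$ and for $s\notin(0,1)$. If it holds for $m$, then monotonicity and equivariance of $g$ give
$$M_{m+1}(s)\ge w(s)+\delta-(2R-m\delta)_+$$
for $s\in(0,1)$. This proves the claim for $m+1$.

For $m=\lceil2R/\delta\rceil$, we conclude that
$$M_m(\theta)\ge w(\theta)\ge E_{\mu,(1-\theta,\theta)}(x)-C_2h,$$
since $\phi^{-1}$ is Lipschitz on $J$. Choose $h=\varepsilon\min\{h_0,1/C_2\}$. Then $m=O(\varepsilon^{-4})$, independently of $x$. As $\varepsilon\le1/2$, the size is at most $\varepsilon^{-C}$ for a suitable $C$. ∎

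### A.3 Proof of Theorem 3.2

Let $\lambda=\lambda(\mathcal G)$. Since $\mathcal C_\lambda$ is a closed class, $[\mathcal G]\subset\mathcal C_\lambda$. Every closed class contains $\mathcal C_{-\infty}$, so for the reverse inclusion we may assume $\lambda>-\infty$.

Let $\mu<\lambda$ be real, and choose $g\in\mathcal G\setminus\mathcal C_\mu$. Apply Lemma 3.3 with $R\to\infty$ and $\varepsilon\to0$. For each $\theta$, the Arzelà–Ascoli theorem yields $M_\theta\in[\mathcal G]$ with $M_\theta(0)=0$ and $M_\theta\ge E_{\mu,(1-\theta,\theta)}$ on $\mathbb R^2$.

For $p\in\Delta_n$, the mean $E_{\mu,p}$ is a composition of at most $n-1$ two-input means. The same composition of the maps $M_\theta$ gives $g_p\in[\mathcal G]$ with $g_p(0)=0$ and $g_p\ge E_{\mu,p}$. By Lemma 2.5(iv), $\mathcal C_\mu\subset[\mathcal G]$.

In particular, $E_{\mu,p}\in[\mathcal G]$ for all real $\mu<\lambda$. Letting $\mu\uparrow\lambda$ gives $E_{\lambda,p}\in[\mathcal G]$. Lemma 2.5(iv) now yields $\mathcal C_\lambda\subset[\mathcal G]$.

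Finally, every closed class $\mathcal K$ is a monotone model with $[\mathcal K]=\mathcal K$. ∎

### A.4 Proof of Theorem 3.4

Fix a real $\mu$ with $\lambda(\mathcal G')<\mu<\lambda(\mathcal G)$, and fix $g\in\mathcal G\setminus\mathcal C_\mu$. Let $f\in\mathcal C_\mu$ have $m\le q$ arguments, and let $\delta\in(0,1/2]$.

Compose at most $q-1$ networks from Lemma 3.3, with radius $2R$ and accuracy $\delta$. On $[-2R,2R]^m$, all intermediate values stay in $[-2R,2R]$. We obtain maps $g_p$ with $g_p(0)=0$ and $g_p\ge E_{\mu,p}-q\delta$ on this box.

Take the minimum of $f(a)+g_{p(a)}(\cdot-a)$ over a $\delta$-net of $[-R,R]^m$ with $O(\delta^{-q})$ points. On $[-R,R]^m$, it lies between $f-q\delta$ and $f+2\delta$. A tree of sufficiently accurate two-input neurons computes this minimum to within $\delta$. So $f$ is computed to within $(q+3)\delta$ with size at most $\delta^{-C'}$, where $C'$ does not depend on $f$.

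Now recentre each neuron of $\Phi'$ at the arguments it receives when the network input is $0$. Every spike time is $1$-Lipschitz in the network input, so the recentred arguments lie in $[-R,R]$ for all inputs in $[-R,R]^n$. Replace each neuron by its approximation. The replacements are globally $1$-Lipschitz, so the error at a node exceeds the largest error at its predecessors by at most $(q+3)\delta$. The choice $\delta=\varepsilon/((q+3)S)$ completes the proof. ∎

### A.5 Proof of Theorem 4.2

Write $\phi=\phi_\lambda$.

*Sufficiency.* Since $\sigma>0$ on $(0,\infty)$ and $e^{\lambda s}k(s)$ is nondecreasing, $k$ is positive on $(0,\infty)$. Extend $k$ by zero, so that $e^{\lambda s}k(s)$ is nondecreasing on $\mathbb R$. Then $k(s-r)\le k(s)e^{\lambda r}$ for $r\ge0$, and the reverse inequality holds for $r\le0$. Hence
$$\sigma(s)-\sigma(s-y)=\int_0^yk(s-r)\,dr\le k(s)\phi(y)\qquad\text{for all }s,y\in\mathbb R.$$
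Given $a$ and $x$, put $s_i=T_w(a)-a_i$ and $t=T_w(x)-T_w(a)$. Subtracting the two threshold equations gives
$$0=\sum_iw_i\big[\sigma(s_i)-\sigma(s_i-(x_i-a_i-t))\big]\le\sum_iw_ik(s_i)\,\phi(x_i-a_i-t).$$
Some $s_i$ is positive, so we may normalize $(w_ik(s_i))_i$ to a vector $p\in\Delta_n$, which does not depend on $x$. The inequality says that $E_{\lambda,p}(x-a)\ge t$. This is (2.2).

*Necessity.* Let $\mathcal G_\sigma\subset\mathcal C_\lambda$, and define $H(z)=\sigma(-\phi^{-1}(z))$ on $I_\lambda$. Suppose that $H$ is not convex. Then there are $z_1,z_2$ with midpoint $\bar z$, and $w>0$, such that
$$w\,(H(z_1)+H(z_2))<1<2wH(\bar z).$$
The neuron $T_{(w,w)}$ belongs to $\mathcal G_\sigma$. The outer terms above are its potentials at time $0$ for the inputs $\phi^{-1}(z_1,z_2)$ and $\phi^{-1}(\bar z,\bar z)$. Therefore $F=\phi\circ T_{(w,w)}\circ\phi^{-1}$ satisfies
$$F(z_1,z_2)=F(z_2,z_1)>0>F(\bar z,\bar z).$$
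This contradicts Lemma 2.5(i).

Thus $H$ is convex. Consequently $\sigma(s)=H(\phi(-s))$ is locally absolutely continuous, with density $k(s)=-H'(\phi(-s))e^{-\lambda s}$, where $H'$ is the left derivative. Then $e^{\lambda s}k(s)$ is nondecreasing. ∎

### A.6 Proof of Proposition 4.3

The potentials for the inputs $x$ and $x\wedge t$ agree up to time $t$, so every neuron is causal. Causality is preserved by nonnegative delays, composition and limits. Concavity follows from Theorem 4.2 with $k=1$.

Conversely, let $f\in\mathcal C_0$ be causal. Causality and monotonicity give $f(x\wedge f(x))=f(x)$. Fix $a$, and take $p$ from (2.2). Evaluating (2.2) at $a\wedge f(a)$ shows that $p_i=0$ whenever $a_i>f(a)$. In particular,
$$\vartheta=f(a)-\langle p,a\rangle\ge0.$$
For arbitrary $x$ and $t=f(x)$, evaluating (2.2) at $x\wedge t$ gives $t\le\vartheta+\langle p,x\wedge t\rangle$, that is,
$$\sum_ip_i(t-x_i)_+\le\vartheta.$$
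Consider the neuron with weights $p_i/(\vartheta+\varepsilon)$ on the support of $p$. By the last inequality, it fires after $f(x)$ for every input $x$. On the input $a$, it fires at $f(a)+\varepsilon$.

Combine such neurons by (4.1), over the first $m$ points $a$ of a dense sequence, with $\varepsilon=1/m$. The resulting realizations converge to $f$. ∎

### A.7 Proof of Theorem 4.4

Fix $s_0\in(0,\delta)$, and fix $s_1$ in an open interval on which $\sigma'$ is continuous and negative. Choose $\rho>0$ so that $[s_j-2\rho,s_j+2\rho]$ lies in the respective interval for $j=0,1$. Real delays remain available, because the argument of Section 2.2 uses only equivariance.

Let $K\subset\mathbb R^n$ be compact. We consider networks with an additional reference input $r$. Let $\mathcal V$ be the set of $H\in C(K)$ with the following property. For all small $\eta>0$, some network whose neurons all fire on $\{0\}\times K$ computes a map $U_\eta(r,y)$, and
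$$U_\eta(0,y)=\eta H(y)+o(\eta)\qquad\text{uniformly on }K\text{ as }\eta\to0.$$

*Step 1: $\mathcal V$ is a vector lattice.* The output $r+\eta c$ shows that $\mathcal V$ contains the constants. Rescaling $\eta$ gives closure under positive multiples. Using (4.1) with $\varepsilon=\eta^2$ gives closure under minima.

Next consider a neuron with inputs $r=0$ and $t_1,t_2\in[-\rho,\rho]$, whose potential is
$$P(t)=w_0\sigma(t+s_0)+w\sigma(t+s_1-t_1)+w\sigma(t+s_1-t_2),\qquad w_0=\frac{1-2w\sigma(s_1)}{\sigma(s_0)}.$$
As $w\to0$, this converges to $\sigma(t+s_0)/\sigma(s_0)$ uniformly for $t\le\rho$, and in $C^1$ on $[-\rho,\rho]$. Both limits are uniform in $t_1,t_2$. Fix $w>0$ so small that $w_0>0$, $P<1$ on $(-\infty,-\rho]$, $P'>0$ on $[-\rho,\rho]$, and $P(\rho)>1$.

The neuron then fires at the unique solution of $P=1$ in $(-\rho,\rho)$, which is $0$ when $t_1=t_2=0$. By the implicit function theorem, the firing time is
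$$\beta(t_1+t_2)+o(|t_1|+|t_2|),\qquad\beta=\frac{w\sigma'(s_1)}{w_0\sigma'(s_0)+2w\sigma'(s_1)}<0.$$
So $H_1,H_2\in\mathcal V$ implies $-(H_1+H_2)\in\mathcal V$. Since $0\in\mathcal V$, the set $\mathcal V$ is closed under negation and addition.

*Step 2: $\mathcal V$ is dense.* For $c\in\mathbb R$, consider the potential
$$\frac{\sigma(t+s_0)}{\sigma(s_0)}+\eta\,\sigma(t+c-y_i).$$
The second term is $O(\eta)$, uniformly for $t\le\rho$ and $y\in K$. Hence the neuron fires at a time $T=O(\eta)$. Expanding the threshold equation gives
$$T=-\eta\,\frac{\sigma(s_0)}{\sigma'(s_0)}\,\sigma(c-y_i)+o(\eta).$$
Thus $y\mapsto\sigma(c-y_i)$ belongs to $\mathcal V$.

These functions separate points. If $y_i<y_i'$ and $c$ is slightly larger than $y_i$, then $\sigma(c-y_i)>0=\sigma(c-y_i')$. A vector sublattice of $C(K)$ that contains the constants and separates points is dense [8].

*Step 3: iteration.* Assume $\varepsilon\le1$. Let $X=[-R,R]^n$ and $D=1+\max_{x\in X}|f(x)-x_1|$, and take
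$$K=\{x-r:x\in X,\ |r-f(x)|\le D\}.$$
By Step 2, there are $\eta\in(0,1)$ and a computed map $U$ with $|U(0,y)-\eta f(y)|\le\eta\varepsilon/2$ on $K$. Equivariance gives $U(r,x)=r+U(0,x-r)$ and $f(x-r)=f(x)-r$. Therefore
$$|U(r,x)-f(x)|\le(1-\eta)|r-f(x)|+\eta\varepsilon/2$$
whenever $x\in X$ and $|r-f(x)|\le D$.

Set $r_0=x_1$ and $r_{m+1}=U(r_m,x)$. By induction, $|r_m-f(x)|\le D$, so all neurons fire. Moreover, $|r_m-f(x)|\le(1-\eta)^mD+\varepsilon/2$, which is at most $\varepsilon$ for large $m$. ∎

### A.8 Proof of Theorem 5.2

(a) Let $\mu$ be non-doubling, and write $N=N_\mu$. We first show that $E_{\mu,p}\in[\mathcal G_\sigma]_1$. Define
$$\hat\sigma(t)=\int_0^\infty e^{-\mu r}\sigma(t-r)\,dr=\int_{-\infty}^te^{-\mu s}N(s)\,ds,$$
where the second equality follows from Fubini's theorem. This is a non-leaky response that increases strictly on $[0,\infty)$.

It is the pointwise limit of the sums $\frac1m\sum_{l=0}^{m^2}e^{-\mu l/m}\sigma(t-l/m)$. Each sum is produced by parallel delayed synapses with response $\sigma$. The potential of a neuron in $\mathcal G_{\hat\sigma}$ is below $1$ before its firing time and above $1$ afterwards. Hence the approximating neurons eventually belong to $\mathcal G_\sigma$, and their firing times converge. Thus $\mathcal G_{\hat\sigma}\subset[\mathcal G_\sigma]_1$.

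For every $j\in\mathbb N$, there is $s_j>j$ with
$$N(s_j+j)\le(1+1/j)\,N(s_j-j).$$
Otherwise $N(s+2j)\ge(1+1/j)N(s)$ for all $s$, and $j$ iterations would show that $\mu$ is doubling. Consequently, for every $y$,
$$\psi_j(y):=\frac{\hat\sigma(s_j)-\hat\sigma(s_j-y)}{\hat\sigma'(s_j)}=\int_0^ye^{\mu r}\,\frac{N(s_j-r)}{N(s_j)}\,dr\longrightarrow\phi_\mu(y).$$

Take the $\hat\sigma$-neuron with weights $p_i/\hat\sigma(s_j)$ on the support of $p$. It fires at $s_j+t_j$, where $t_j$ is the zero of the nonincreasing function $t\mapsto\sum_ip_i\psi_j(x_i-t)$. These functions converge to a strictly decreasing function whose zero is $E_{\mu,p}(x)$. Hence $t_j\to E_{\mu,p}(x)$, as claimed.

If $\lambda_*=\lambda_*(\sigma)>-\infty$, passing to the limit along non-doubling values gives $E_{\lambda_*,p}\in[\mathcal G_\sigma]_1$. If $\lambda_*=-\infty$, this holds by (4.1). Lemma 2.5(iv) and (4.1) now prove (a).

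(b) Choose nonzero real numbers $\mu<\mu'$ of the same sign in $(\lambda_*,\nu)$. Then $\mu$ is doubling, say with constant $\omega$. Write $N=N_\mu$.

Let $\rho(r)=c_0e^{-\mu r}\mathbf 1_{[0,\omega]}(r)$ be normalized to a probability density, and put $\tilde\sigma=\sigma*\rho*\rho$. This is a non-leaky response. We have $(\sigma*\rho)'(t)=c_0e^{-\mu t}(N(t)-N(t-\omega))$, and hence
$$e^{\mu t}\tilde\sigma'(t)=c_0^2\int_{t-\omega}^t\big(N(r)-N(r-\omega)\big)\,dr.$$
The derivative of the integral is $N(t)-2N(t-\omega)+N(t-2\omega)$, which is nonnegative by doubling. Theorem 4.2 gives $\lambda(\tilde\sigma)\le\mu$.

Also $\sigma(t-2\omega)\le\tilde\sigma(t)\le\sigma(t)$. So replacing $\sigma$ by $\tilde\sigma$ in a neuron postpones its spike by between $0$ and $2\omega$. If $\tilde\Phi$ results from this replacement throughout a network $\Phi$ of depth $L$, then monotonicity and equivariance give
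$$\mathsf R(\Phi)\le\mathsf R(\tilde\Phi)\le\mathsf R(\Phi)+2\omega L.$$
Apply Lemma 2.5(ii) to $\mathsf R(\tilde\Phi)\in\mathcal C_\mu$. Every $x$ then has a cyclic shift $x'$ with
$$\mathsf R(\Phi)(x')-\mathsf R(\Phi)(0)\le\bar E_\mu(x)+2\omega L.$$
If $\Phi$ computes $\bar E_\nu$ to within $1$ on $[-\|x\|,\|x\|]^n$, the left-hand side is at least $\bar E_\nu(x)-2$. Therefore
$$2\omega L+2\ge\bar E_{\mu'}(x)-\bar E_\mu(x).$$

Put $c_1=1/\mu-1/\mu'>0$. There are two cases.

- If $\mu>0$, take $x=(\mu^{-1}\log n,0,\dots,0)$. Then $\bar E_\mu(x)\le\mu^{-1}\log2$ and $\bar E_{\mu'}(x)\ge c_1\log n$.
- If $\mu'<0$, take $x=((\mu')^{-1}\log n,0,\dots,0)$. Then $\bar E_{\mu'}(x)\ge(\mu')^{-1}\log2$ and $\bar E_\mu(x)\le-c_1\log n$.

In both cases $2\omega L\ge c_1\log n-O(1)$, which proves (b).

(c) The first statement follows from (a) and Theorem 3.2. Now let $\lambda_*(\sigma)<\lambda(\sigma)$, and suppose that $[\mathcal G_\sigma]_L=[\mathcal G_\sigma]_{L+1}$. Applying a neuron to members of $[\mathcal G_\sigma]_L$ then gives a member of $[\mathcal G_\sigma]_L$. By induction on depth,
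$$[\mathcal G_\sigma]_L=[\mathcal G_\sigma]=\mathcal C_{\lambda(\sigma)}.$$
This class contains $\bar E_{\lambda(\sigma)}$ for every number of inputs, contradicting (b). ∎

### A.9 Proof of Theorem 6.1

*Lower bound.* We may assume $\lambda<\infty$. Let $g(x)=\mathsf R(\Phi_j)(Wx+b')$. Hoeffding's lemma [7] gives
$$E_{\lambda_+,p}(z)\le\langle p,z\rangle+\tfrac12\lambda_+\|z\|^2.$$
By (2.2), for each $x$ there is therefore $p$ with
$$g(x+y)\le g(x)+\langle p,Wy\rangle+\tfrac12\lambda_+A^2|y|_2^2\qquad\text{for all }y.$$
Thus $g(x)-\frac12\lambda_+A^2|x|_2^2$ is concave.

Split $h=h_+-h_-$ according to the signs of the $c_j$, and let $Q(x)=\frac12\gamma\lambda_+A|x|_2^2$. Then $h$ is the difference of the concave functions $h_+-Q$ and $h_--Q$. On the cube, both are $d\Gamma$-Lipschitz, and both are $\Gamma$-Lipschitz in the first coordinate. Along the first coordinate axis, the slopes of consecutive chords of $h$ thus have total variation at most $4\Gamma$.

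Let $m=\lceil3\Gamma\rceil\le4\Gamma$ and $f(x)=\operatorname{dist}(x_1,m^{-1}\mathbb Z)$. Suppose that $\|f-h\|_{L^\infty}\le1/(8m)$. Then the $2m$ chords of $h$ between the points $j/(2m)$ on this axis have slopes alternately at least $1/2$ and at most $-1/2$. Their total variation is at least $2m-1>4\Gamma$, a contradiction. The error is therefore at least $1/(8m)\ge1/(32\Gamma)$.

*Upper bound.* Constant functions give the bound $1$. Now let $\lambda>0$. With $2d$ inputs, we have
$$\|y\|-\frac{\log(2d)}{\lambda A}\le\frac1A\bar E_\lambda(Ay,-Ay)\le\|y\|.$$
Let $a$ range over a finite $\delta$-net of $[0,1]^d$. The map
$$\chi(t)=\min_a\Big[Af(a)+\bar E_\lambda\big(t-(Aa,-Aa)\big)\Big]$$
lies in $\mathcal C_\lambda$. Since $f$ is $1$-Lipschitz,
$$f(x)-\frac{\log(2d)}{\lambda A}\le\frac1A\,\chi(Ax,-Ax)\le f(x)+2\delta.$$
By Theorem 3.2, networks approximate $\chi$ uniformly on $[-A,A]^{2d}$. With the encoder $x\mapsto(Ax,-Ax)$ and the decoder weight $1/A$, they yield elements of $\mathcal H(A,1)$. Letting $\delta\to0$ proves the bound. ∎
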